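Claude

*Autonomous unpublished manuscript*

UDC 517.9

# A short proof of unique solvability in the damping problem on a star graph with global time-proportional delay

**Abstract.** A.P. Lednov studied minimum-energy damping of a first-order control system of retarded type, with constant real coefficients on each edge of a finite temporal star graph. The delay contracts time by a factor $q>1$, and every terminal time is assumed to exceed $q$ times the branching time. He proved that this problem is equivalent to a second-order boundary value problem with a Kirchhoff-type condition, and that both are uniquely solvable. We give a shorter proof under the same assumptions. The damping controls form a closed affine subspace of $L_2$, and the boundary value problem says that the control is the foot of the perpendicular dropped onto this subspace from the origin. The proof needs no coercivity estimate and no compactness argument, and it gives an explicit constant in the estimate of the solution.

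**Keywords:** pantograph equation, temporal graph, global delay, minimum-energy control, Kirchhoff-type condition, projection theorem.

**Mathematics Subject Classification:** 34K35, 34K10, 93C23, 49J55.

## 1. Introduction

The problem of bringing a system with aftereffect to rest at the least cost goes back to N.N. Krasovskii [1], who considered retarded equations with a constant delay. A.L. Skubachevskii [2] treated equations of neutral type. S.A. Buterin introduced delays that pass through the vertices of a graph [3] and used them to pose the damping problem on trees [4, 5]. The edges of such a tree are time intervals, and its branches are alternative scenarios. The optimal trajectory then satisfies conditions of Kirchhoff type at the branching points.

For a delay proportional to time, the problem on an interval was solved by L.E. Rossovskii [6]. Given $a,b,c,y_0\in\mathbb R$, $q>1$ and $T>0$, one minimizes

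$$
\int_0^T\big(y'(t)+ay'(t/q)+by(t)+cy(t/q)\big)^2\,dt \tag{1}
$$

over the functions $y\in W_2^1[0,T]$ such that

$$
y(0)=y_0,\qquad y(t)=0,\quad T/q\le t\le T. \tag{2}
$$

We quote his result for context only.

**Theorem 1** ([6]). *If $|a|\ne q^{-1/2}$, then problem (1), (2) has exactly one solution.*

A.P. Lednov [7] carried the retarded case $a=0$ over to a star graph. His main results are Theorems 2 and 3 below. The proof in [7] rests on the coercivity of the energy in $W_2^1$, which is obtained by contradiction. That argument uses an upper bound for the energy, a Poincaré-type inequality from [4], a lower bound modulo an $L_2$ term, the compact embedding of $W_2^1$ into $L_2$, and uniqueness for the Cauchy problem. The passage to the boundary value problem uses another lemma from [4]. The later papers on trees [8] and on neutral systems [9] also prove coercivity by contradiction and compactness.

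We show that, for the problem of [7], coercivity can be bypassed by taking the control as the unknown. The energy is then the square of the norm of a Hilbert space, and one only has to know that the damping controls form a closed set. This is immediate from the continuous dependence of the trajectory on the control, because the target condition survives uniform limits. The projection theorem then gives existence and uniqueness, and the estimate of the solution follows from linearity.

The tools are classical. Minimum-energy control as an orthogonal projection is explained in [10, Ch. 3]; for delay systems with targets in a function space, see also [11]. The weighted norm in Lemma 1 is due to A. Bielecki [12]. From [7] we take the reduction of the Cauchy problem to an integral equation and the function $\Phi$ of Section 2. The change of variables in Lemma 2 follows [4, 7]. Our contribution is the shorter route to the theorems, which uses no result of [1–9]. Neutral systems and general trees are not considered here.

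Section 2 states the variational problem and solves the Cauchy problem. Section 3 identifies the boundary value problem with an orthogonality relation. Section 4 proves unique solvability.

## 2. Statement of the variational problem on a star graph

Fix $m\ge2$, $q>1$, $T_1>0$ and terminal times

$$
S_j>qT_1,\qquad j=2,\dots,m. \tag{3}
$$

The star graph $\Gamma_m$ has one incoming edge $e_1=[0,T_1]$ and $m-1$ distinct outgoing edges $e_j=[T_1,S_j]$, all joined at $t=T_1$. A function on $\Gamma_m$ is a tuple $y=[y_1,\dots,y_m]$ with $y_j$ defined on $e_j$.

We thus use one clock for the whole graph, whereas in [7] the clock restarts at the internal vertex. Shifting the variable by $T_1$ on the outgoing edges and putting $T_j=S_j-T_1$ turns the problems below into those of [7]. In particular, (3) becomes the assumption $T_j>(q-1)T_1$ made there.

Let $b_j,c_j,y_0\in\mathbb R$. The control system is

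$$
\ell_jy(t):=y_j'(t)+b_jy_j(t)+c_jy_j(t/q)=u_j(t),\qquad t\in e_j,\quad j=1,\dots,m, \tag{4}
$$

$$
y_1(0)=y_0,\qquad y_j(T_1)=y_1(T_1),\quad j=2,\dots,m. \tag{5}
$$

The delay is global: whenever a delayed argument falls before the branching time, we use the convention

$$
y_j(t):=y_1(t),\qquad 0\le t<T_1,\quad j=2,\dots,m. \tag{6}
$$

Write $\ell y=[\ell_1y,\dots,\ell_my]=y'+Py$, where $(Py)_j(t)=b_jy_j(t)+c_jy_j(t/q)$.

All spaces are real. Put $L_2(\Gamma_m)=\bigoplus_j L_2(e_j)$ and $W_2^1(\Gamma_m)=\bigoplus_jW_2^1(e_j)$, and denote the usual norm of $L_2(\Gamma_m)$ by $\|\cdot\|_2$. Let $C(\Gamma_m)$ be the Banach space of tuples of continuous functions that agree at $t=T_1$, with the maximum norm $\|\cdot\|_\infty$. Let $S=\max_{j\ge2}S_j$, let $L$ be the total length of the edges, and fix $k>0$ with $|b_j|+|c_j|\le k$ for all $j$.

**Lemma 1.** *For every $y_0\in\mathbb R$ and $u\in L_2(\Gamma_m)$, the Cauchy problem (4)–(6) has exactly one solution $y\in W_2^1(\Gamma_m)$, and*

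$$
\|y\|_\infty\le 2e^{2kS}\big(|y_0|+\sqrt L\,\|u\|_2\big). \tag{7}
$$

*Proof.* For $f\in L_2(\Gamma_m)$, let $Vf\in C(\Gamma_m)$ be its integral along the path from the root:

$$
(Vf)_1(t)=\int_0^tf_1\,ds,\qquad (Vf)_j(t)=\int_0^{T_1}f_1\,ds+\int_{T_1}^tf_j\,ds,\quad j\ge2 .
$$

The Cauchy problem is equivalent to the equation $y+VPy=y_0+Vu$ in $C(\Gamma_m)$, whose solutions automatically lie in $W_2^1(\Gamma_m)$. Give $C(\Gamma_m)$ the equivalent norm

$$
\|y\|_*=\max_j\max_{t\in e_j}e^{-2kt}|y_j(t)|.
$$

Since $t/q\le t$, we have $|(Py)_j(t)|\le ke^{2kt}\|y\|_*$, and hence

$$
|(VPy)_j(t)|\le k\|y\|_*\int_0^te^{2ks}\,ds\le\tfrac12e^{2kt}\|y\|_* .
$$

So $VP$ has norm at most $1/2$, and the unique solution is $y=\sum_{n\ge0}(-VP)^n(y_0+Vu)$. It satisfies $\|y\|_*\le2\|y_0+Vu\|_*\le2(|y_0|+\sqrt L\,\|u\|_2)$, which gives (7). $\square$

To damp the system means to achieve

$$
y_j(t)=0,\qquad S_j/q\le t\le S_j,\quad j=2,\dots,m. \tag{8}
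$$

After that, every scenario can be kept at rest with zero control. Call $y\in W_2^1(\Gamma_m)$ *admissible* if it satisfies (5) and (8). Fix weights $\alpha_j>0$ and give $L_2(\Gamma_m)$ the equivalent inner product

$$
\langle u,v\rangle=\sum_{j=1}^m\alpha_j\int_{e_j}u_jv_j\,dt .
$$

The variational problem is

$$
\mathcal J(y):=\langle\ell y,\ell y\rangle\to\min,\qquad y\ \text{admissible}. \tag{9}
$$

Admissible functions exist. One of them is $\Phi$, where $\Phi_1(t)=y_0\max\{1-qt/T_1,\,0\}$ and $\Phi_j=0$ on $e_j$ for $j\ge2$. Let $\mathcal W$ be the linear space of functions that are admissible for $y_0=0$. Then the admissible functions form the set $\Phi+\mathcal W$, and the damping controls form the affine subspace

$$
\mathcal U:=\ell\Phi+\ell\mathcal W\subset L_2(\Gamma_m).
$$

Thus (9) asks for an element of least norm in $\mathcal U$.

## 3. Reduction to a boundary value problem

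We use the projection theorem in the following form [10, Ch. 3].

*Let $N$ be a linear subspace of a real Hilbert space and let $U$ be a translate of $N$. An element of $U$ has the least norm in $U$ if and only if it is orthogonal to $N$. If $U$ is closed, there is exactly one such element.*

Put $\tilde e_1=e_1$ and $\tilde e_j=[T_1,S_j/q]$ for $j\ge2$. These intervals are nondegenerate by (3). We write $y\in W_2^2(\widetilde\Gamma_m)$ if $y_j\in W_2^2(\tilde e_j)$ for all $j$. Define

$$
\tilde\ell_1y(t)=
\begin{cases}
q\alpha_1c_1\,\ell_1y(qt), & 0<t<T_1/q,\\[1mm]
q\sum_{i=2}^m\alpha_ic_i\,\ell_iy(qt), & T_1/q<t<T_1,
\end{cases}
$$

$$
\tilde\ell_jy(t)=q\alpha_jc_j\,\ell_jy(qt),\qquad t\in\tilde e_j,\quad j\ge2 .
$$

The boundary value problem $\mathcal B$ asks for an admissible $y\in W_2^2(\widetilde\Gamma_m)$ that satisfies the equations

$$
-\alpha_j(\ell_jy)'+\alpha_jb_j\,\ell_jy+\tilde\ell_jy=0\quad\text{a.e. on }\tilde e_j,\qquad j=1,\dots,m, \tag{10}
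$$

and the Kirchhoff-type condition

$$
\alpha_1y_1'(T_1)-\sum_{j=2}^m\alpha_jy_j'(T_1)+\beta y_1(T_1)+\gamma y_1(T_1/q)=0. \tag{11}
$$

Here $\beta=\alpha_1b_1-\sum_{j\ge2}\alpha_jb_j$ and $\gamma=\alpha_1c_1-\sum_{j\ge2}\alpha_jc_j$.

**Lemma 2.** *An admissible function $y$ belongs to $W_2^2(\widetilde\Gamma_m)$ and solves $\mathcal B$ if and only if $\ell y\perp\ell\mathcal W$.*

*Proof.* Put $u=\ell y$ and $f_j=\alpha_jb_ju_j+\tilde\ell_jy\in L_2(\tilde e_j)$. By (5), each $y_j$ with $j\ge2$, extended by (6), lies in $W_2^1[0,S_j]$. Hence $Py\in W_2^1(\Gamma_m)$. Since $y'=u-Py$, the inclusion $y\in W_2^2(\widetilde\Gamma_m)$ together with (10) is equivalent to

$$
u_j\in W_2^1(\tilde e_j),\qquad \alpha_ju_j'=f_j,\qquad j=1,\dots,m. \tag{12}
$$

Moreover, $(Py)_j(T_1)=b_jy_1(T_1)+c_jy_1(T_1/q)$ for every $j$. So, under (12), the left-hand side of (11) equals

$$
\kappa:=\alpha_1u_1(T_1)-\sum_{j=2}^m\alpha_ju_j(T_1).
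$$

Let $w\in\mathcal W$. In the terms of $\langle u,\ell w\rangle$ that contain $w_j(t/q)$, replace $t$ by $qt$. This turns $e_1$ into $[0,T_1/q]$. For $j\ge2$, it turns $e_j$ into $[T_1/q,T_1]\cup\tilde e_j$, and $w_j=w_1$ on the first of these intervals. In the remaining terms, $w_j$ and $w_j'$ vanish on $e_j\setminus\tilde e_j$. Therefore

$$
\langle u,\ell w\rangle=\sum_{j=1}^m\int_{\tilde e_j}\big(\alpha_ju_jw_j'+f_jw_j\big)\,dt. \tag{13}
$$

If (12) holds, the integrands are $(\alpha_ju_jw_j)'$. Since $w_1(0)=0$, and $w_j(T_1)=w_1(T_1)$, $w_j(S_j/q)=0$ for $j\ge2$, we then get

$$
\langle u,\ell w\rangle=\kappa\,w_1(T_1). \tag{14}
$$

Thus every solution of $\mathcal B$ satisfies $u\perp\ell\mathcal W$.

Conversely, let $u\perp\ell\mathcal W$. Apply (13) to smooth functions $w$ supported in the interior of a single $\tilde e_j$. By the definition of the weak derivative, this gives (12). Hence (14) holds. Taking a piecewise linear $w\in\mathcal W$ with $w_1(T_1)=1$, we obtain $\kappa=0$, which is (11). $\square$

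**Theorem 2** ([7, Theorem 2]). *Under the assumptions of Section 2, a function $y\in W_2^1(\Gamma_m)$ solves the variational problem (9) if and only if it belongs to $W_2^2(\widetilde\Gamma_m)$ and solves $\mathcal B$.*

*Proof.* Both problems require $y$ to be admissible. An admissible $y$ solves (9) exactly when $\ell y$ has the least norm in $\mathcal U$. By the projection theorem, this means $\ell y\perp\ell\mathcal W$. Now apply Lemma 2. $\square$

## 4. Unique solvability

**Theorem 3** ([7, Theorem 3]). *Under the assumptions of Section 2, for every $y_0\in\mathbb R$ the problem $\mathcal B$ has exactly one solution $y\in W_2^1(\Gamma_m)\cap W_2^2(\widetilde\Gamma_m)$. It is also the only solution of (9), and*

$$
\|y\|_{W_2^1(\Gamma_m)}\le C|y_0| \tag{15}
$$

*with $C$ independent of $y_0$.*

*Proof.* Fix $y_0$. Lemma 1 assigns to each $u\in L_2(\Gamma_m)$ a unique trajectory $y$. By (7), applied to differences of trajectories, the map $u\mapsto y$ is continuous from $L_2(\Gamma_m)$ to $C(\Gamma_m)$. The set $\mathcal U$ is the preimage under this map of the closed subspace defined by (8), so $\mathcal U$ is closed.

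By the projection theorem, $\mathcal U$ has exactly one element of least norm. Its trajectory is the unique solution of (9) and hence, by Theorem 2, of $\mathcal B$.

Let $y^*$ be the solution for $y_0=1$. By linearity, $y_0y^*$ solves $\mathcal B$ with the initial value $y_0$, so $y=y_0y^*$. This gives (15) with $C=\|y^*\|_{W_2^1(\Gamma_m)}$. $\square$

**Remark.** The constant can be bounded explicitly in terms of the data. We have $|\ell_1\Phi|\le(q/T_1+k)|y_0|$ and $\ell_j\Phi=0$ for $j\ge2$. So the inequality $\mathcal J(y)\le\mathcal J(\Phi)$ gives

$$
\|\ell y\|_2\le A|y_0|,\qquad A:=\Big(\frac q{T_1}+k\Big)\sqrt{\frac{\alpha_1T_1}{\min_j\alpha_j}} .
$$

Since $y'=\ell y-Py$, we also have $\|y\|_{W_2^1(\Gamma_m)}\le\|\ell y\|_2+(1+k)\sqrt L\,\|y\|_\infty$. By (7), estimate (15) therefore holds with

$$
C=A+2(1+k)\sqrt L\,e^{2kS}\big(1+A\sqrt L\big).
$$
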